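# Hard constraint or penalty? A sharp risk comparison for direct learning of individualized treatment rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear individualized treatment rule (ITR) can be made sparse by an $L_1$-penalty or, as Lee, Huling and Chen propose, by a hard $L_1$-constraint. The two methods share a solution path, but the map between their tuning parameters depends on the data. A fixed radius and a fixed penalty therefore define different estimators. We determine, up to universal constants, how far apart their optimally tuned risks $R_C$ and $R_P$ can be when the errors have an arbitrary distribution. In units of a concentration constant of the errors, $R_C-R_P\lesssim R_P^{3/4}+R_P^{1/2}$ and $R_P-R_C\lesssim R_C^{3/4}+1$, for every design and all balancing weights. Both bounds are attained at every level of risk. The comparison is asymmetric: whenever the penalty improves on least squares by a diverging factor, so does the constraint, but the converse fails. The exponent $3/4$ is attained in both directions by two-arm trials whose only randomness is the treatment assignment.

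## 1 Introduction

An ITR recommends a treatment from a patient's covariates. Direct learning estimates it by one weighted regression, without modeling the part of the outcome that treatment does not affect [16, 20]. With many covariates, the regression is usually given an $L_1$-penalty.

Lee, Huling and Chen [13] replace the penalty by an $L_1$-ball constraint, so that projected gradient descent applies. They also report more accurate rules, and suggest that the penalty may perturb the solution. This raises a question that is separate from computation: *if both problems are solved exactly and tuned optimally, how much better can one be than the other?* Lagrangian duality does not answer it, because the multiplier that corresponds to a given radius is random.

A Gaussian analysis does not answer it either. In a two-arm trial, the treatment-free effect enters the direct-learning regression as an error multiplied by a random sign. Outcomes may also be binary or heavy-tailed. We therefore allow every error distribution with finite variance. With $\kappa$ denoting its concentration constant, we prove

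$$-51\left(\kappa^{1/4}R_C^{3/4}+\kappa\right)\ \le\ R_C-R_P\ \le\ 12\,\kappa^{1/4}R_P^{3/4}+34\,\kappa^{1/2}R_P^{1/2}, \tag{1}$$

and show that none of the four terms can be improved by more than a constant factor.

**Related Work.** The closest comparisons concern Gaussian denoising as the noise tends to zero. Oymak and Hassibi [14] identify the limiting normalized risks of the two estimators, and [2, 8, 9] bound the difference between these limits. In particular, Foygel and Mackey [9] bound the difference in expected error norm by a constant under a decomposability condition. Gaussian random designs are treated in [15], and sensitivity to mistuning in [5]. Shang [18] studies constrained least squares through its data-dependent multiplier. For general stochastic convex optimization, constraints and penalties are known to behave differently [17]. To our knowledge, no earlier result gives a sharp comparison of the two regression risks for general errors at a fixed noise level.

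Our upper bounds study an estimator through the optimal value of its program, as in [4, 7]. They use convex hulls in the manner of Talagrand [19], and a known truncation of convex functions by tangent planes (see [1]). Our lower bounds are related to Jaggi's reduction of polytope problems to the Lasso [12]. Here the reduction must preserve both parametrizations for all outcomes at once.

**Contributions.**

- **A distribution-free comparison.** We match the tuning parameters by medians and bound the distance between the resulting estimators (Theorem 3.3). This yields (1) for squared and logistic losses (Theorem 3.4).
- **Sharpness at every level of risk.** We construct randomized trials attaining each side of (1) (Theorem 3.5).
- **An advantage of the constraint.** Large gains over least squares transfer from the penalty to the constraint, but not back (Corollary 4.1). For errors with $q$ moments, $n^{2/q}$ is the exact order of risk above which the two methods are always equivalent to first order (Corollary 4.2).

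## 2 Methods for ITR Estimation

### 2.1 Model Setup

We observe covariates $\mathbf x_i\in\mathbb R^p$, treatments $a_i\in\{1,\dots,K\}$ and outcomes $y_i$ for $n$ subjects. Treatment $a$ is coded by a vertex $\mathbf u_a$ of a regular simplex in $\mathbb R^{K-1}$. A matrix $\mathbf B$ defines the rule $\arg\max_a\mathbf u_a^T\mathbf B^T\mathbf x$. Write $\theta=\mathrm{vec}(\mathbf B)\in\mathbb R^d$, where $d=p(K-1)$. Up to an additive constant, $n$ times the objective of [13] is

$$\mathcal L(\theta)=\sum_{i=1}^n w_i\left\{G(\phi_i^T\theta)-\eta_i\phi_i^T\theta\right\}+\frac{n\lambda_2}{2}\|\theta\|^2,\qquad \lambda_2\ge0. \tag{2}$$

Subjects of zero weight are discarded. We treat the $w_i$ and $\phi_i$ as fixed and the $\eta_i$ as random. This covers two settings.

**Conditioning on Covariates and Treatments.** Take $\phi_i=\mathbf u_{a_i}\otimes\mathbf x_i$. For continuous outcomes, $G(t)=t^2/2$ and $\eta_i=Ky_i/(K-1)$. For binary outcomes, $G(t)=\log(1+e^t)$ and $\eta_i=y_i$. The weights may be any function of the covariates and treatments, such as inverse probability weights or energy balancing weights [11].

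**Two-Arm Trials.** Let $K=2$, let the $u_{a_i}=\pm1$ be independent fair signs, and condition only on the covariates. With squared loss and unit weights, (2) holds with $\phi_i=\mathbf x_i$ and $\eta_i=2u_{a_i}y_i$. Under the model $y_i=\mu(\mathbf x_i)+\frac12u_{a_i}\mathbf x_i^T\theta_\star+e_i$,

$$\eta_i=\mathbf x_i^T\theta_\star+2u_{a_i}\{\mu(\mathbf x_i)+e_i\}. \tag{3}$$

The treatment-free effect $\mu$ thus produces two-point errors even when $e_i=0$.

### 2.2 Constrained and Penalized Estimators

For squared loss, set $\mathcal C=\mathbb R^d$ and $\alpha=1$. For logistic loss, we bound the activations as in [13, Assumption 3.2]. That is, we fix $M>0$ and set $\mathcal C=\{\theta:\max_i|\phi_i^T\theta|\le M\}$ and $\alpha=G''(M)$. Define

$$\hat\theta^C_r\in\arg\min_{\theta\in\mathcal C,\ \|\theta\|_1\le r}\mathcal L(\theta),\qquad \hat\theta^P_\tau\in\arg\min_{\theta\in\mathcal C}\ \mathcal L(\theta)+\tau\|\theta\|_1 .$$

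Let $\Psi=n^{-1}\sum_iw_i\phi_i\phi_i^T$ be the weighted design matrix, which may be singular, and put $T=\{n(\alpha\Psi+\lambda_2I)\}^{1/2}$. For any fixed target $\theta_\star$, the optimally tuned risks are

$$R_C=\inf_{r\ge0}\mathbb E\|T(\hat\theta^C_r-\theta_\star)\|^2,\qquad R_P=\inf_{\tau\ge0}\mathbb E\|T(\hat\theta^P_\tau-\theta_\star)\|^2 .$$

For squared loss with $\lambda_2=0$, these are the expected weighted sums of squared errors of the fitted decision function. The model need not be correctly specified.

## 3 Statement of results

**Assumption 3.1** (Finite variance). $\mathbb E\eta_i^2<\infty$ for all $i$.

This assumption is in force throughout. The randomness enters (2) only through $Z=T^+\sum_iw_i\eta_i\phi_i$, where $T^+$ is the pseudoinverse. Its *convex concentration constant* is

$$\kappa=\sup\{\mathrm{Var}\,F(Z):\ F:\mathbb R^d\to\mathbb R\text{ convex and 1-Lipschitz}\}.$$

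**Proposition 3.2** (Size of $\kappa$). *Always $\kappa\le\mathbb E\|Z-\mathbb EZ\|^2$. If the errors $\varepsilon_i=\eta_i-\mathbb E\eta_i$ are independent, then*

$$\kappa\le\frac2\alpha\,\mathbb E\max_iw_i\varepsilon_i^2 .$$

Thus, for independent subjects, $\kappa$ is controlled by the largest single weighted error.

### 3.1 Upper Bounds

**Theorem 3.3** (Matching the tuning parameters).

**(i)** *(From penalty to constraint) Fix $\tau\ge0$, and let $r$ be a median of $\|\hat\theta^P_\tau\|_1$, using a minimizer of least $L_1$-norm. With $V=\mathrm{tr}\,\mathrm{Cov}(T\hat\theta^P_\tau)$,*

$$\mathbb E\|T(\hat\theta^C_r-\hat\theta^P_\tau)\|^2\le34\sqrt{\kappa V}.$$

**(ii)** *(From constraint to penalty) Fix $r>0$, and let $\tau$ be a median of the smallest Lagrange multiplier of the constraint. With $V=\mathrm{tr}\,\mathrm{Cov}(T\hat\theta^C_r)$,*

$$\mathbb E\|T(\hat\theta^C_r-\hat\theta^P_\tau)\|^2\le44\sqrt{\kappa V}+32\kappa .$$

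**Theorem 3.4** (Risk comparison). *Both inequalities in (1) hold for every design, all weights and every target $\theta_\star$.*

The proofs, in Appendix B, work for any norm in place of $\|\cdot\|_1$. Neither the fitted norm nor the multiplier need be a convex function of $Z$, so $\kappa$ does not control them directly. We instead split the sample space at their median and take convex combinations across the two halves. In (i) we combine solutions, and the resulting bound vanishes with $V$. In (ii) we combine data vectors, which costs an additional $\kappa$.

### 3.2 Lower Bounds

**Theorem 3.5** (Sharpness). *There is a universal $c>0$ with the following property. For every $t>0$, each of the following occurs in some two-arm trial (3) with $\lambda_2=0$, $\kappa\le2$, and $O(1+t)$ subjects and covariates.*

**(i)** *(The penalty wins) $R_P\le t$ and $R_C-R_P\ge c\,(t^{3/4}+t^{1/2})$.*

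**(ii)** *(The constraint wins) $R_C\le t$ and $R_P-R_C\ge c\,(t^{3/4}+1)$.*

*In (i), and in (ii) for large $t$, one can take $e_i=0$ and $\mu(\mathbf x_i)\in\{0,1/2\}$.*

Rescaling the outcomes multiplies $\kappa$, $R_C$ and $R_P$ by the same factor. Hence (1) is sharp at every ratio of risk to $\kappa$. Theorem 3.5 also shows that $|\sqrt{R_C}-\sqrt{R_P}|$ can grow like $p^{1/4}$ with independent errors bounded by one. The constant gap in the Gaussian small-noise limit [9] therefore has no distribution-free counterpart.

The proof first shows that any polytope with a linear cost can be imitated by an ordinary $L_1$-regression (Appendix C). For large $t$, we then build polytopes on which the loss along the solution path has a V-shaped minimum (Appendix D). In one, the minimum occurs at a fixed penalty and a random radius. In the other, it occurs at a fixed radius and a random penalty.

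## 4 Applications

**Gains over Least Squares.** Consider squared loss with $\lambda_2=0$. Let $\theta_\star$ minimize $\mathbb E\mathcal L$, and let $R_0$ be the risk of the unregularized estimator.

**Corollary 4.1** (One-way transfer). *Under arbitrary dependence among the errors, $R_C\le47\sqrt{R_0R_P}$. In contrast, for every $n$ and $\pi\in(0,1/2]$, there is an orthonormal design with i.i.d. unit-variance errors for which $R_C\le4\pi R_0$ and $R_P\ge R_0/8$.*

Because dependence is allowed, the inequality also covers outcomes augmented by an estimate of $\mu$ fitted on the same sample.

**Heavy-Tailed Outcomes.** The next result locates the level of risk below which the choice of method can matter to first order.

**Corollary 4.2** (Moment threshold). *Fix $q>2$ and $\alpha$. Suppose the errors are independent and $\mathbb E|\sqrt{w_i}\varepsilon_i|^q\le1$. If $\max(R_C,R_P)/n^{2/q}\to\infty$, then $R_C/R_P\to1$. For every positive sequence $t_n=o(n^{2/q})$, there are such models with squared loss, $R_P\asymp t_n$ and $R_C/R_P\to0$.*

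Both corollaries are proved in Appendix D.4.

**Binary Outcomes.** For independent binary outcomes, $\kappa\le2\alpha^{-1}\max_iw_i$. For fixed $\alpha$, the two risks therefore agree to first order once either is much larger than the largest balancing weight.

## 5 Discussion and Limitations

The hard constraint has a statistical advantage that does not depend on the optimizer: it retains the penalty's large gains, and it can succeed where rare outliers defeat every fixed penalty. It does not dominate the penalty. When the risk is large relative to $\kappa$, either method can win, by a relative margin of order at most $(\kappa/R)^{1/4}$.

Our comparison concerns oracle tuning parameters, which may depend on the design but not on the realized responses. It does not describe cross-validation or outcome-dependent weights, so it does not by itself explain the simulations in [13].

The lower bounds are proved for squared loss and estimation risk. We do not establish sharpness for logistic loss or for the value of the rule. They are worst-case statements over designs and error distributions, and the polytope examples use covariates on very different scales. Standardized designs or particular smooth error distributions may permit smaller gaps.

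## References

[1] R. Adamczak and M. Strzelecki. On the convex Poincaré inequality and weak transportation inequalities. *Bernoulli*, 25(1), 2019.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3(3), 2014.

[3] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[4] P. C. Bellec. Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332, 2017.

[5] A. Berk, Y. Plan, and Ö. Yilmaz. Sensitivity of $\ell_1$ minimization to parameter choice. *Information and Inference*, 10(2), 2021.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6), 2014.

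[8] S. Daei, F. Haddadi, A. Amini, and M. Lotz. On the error in phase transition computations for compressed sensing. *IEEE Transactions on Information Theory*, 65(10), 2019.

[9] R. Foygel and L. Mackey. Corrupted sensing: Novel guarantees for separating structured signals. *IEEE Transactions on Information Theory*, 60(2), 2014.

[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

[11] J. D. Huling and S. Mak. Energy balancing of covariate distributions. *Journal of Causal Inference*, 12(1), 2024.

[12] M. Jaggi. An equivalence between the Lasso and support vector machines. arXiv:1303.1152, 2013.

[13] J. Lee, J. D. Huling, and G. Chen. An effective framework for estimating individualized treatment rules. *Advances in Neural Information Processing Systems*, 37, 2024.

[14] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16, 2016.

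[15] S. Oymak, C. Thrampoulidis, and B. Hassibi. The squared-error of generalized LASSO: A precise analysis. arXiv:1311.0830, 2013.

[16] Z. Qi, D. Liu, H. Fu, and Y. Liu. Multi-armed angle-based direct learning for estimating optimal individualized treatment rules with various outcomes. *Journal of the American Statistical Association*, 115(530), 2020.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *Conference on Learning Theory*, 2009.

[18] Z. Shang. On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959, 2026.

[19] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

[20] L. Tian, A. A. Alizadeh, A. J. Gentles, and R. Tibshirani. A simple method for estimating interactions between a treatment and a large number of covariates. *Journal of the American Statistical Association*, 109(508), 2014.

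## A Preliminaries

Each $\phi_i$ lies in the range of $T$. Both $\mathcal L(\theta)$ and membership in $\mathcal C$ depend only on the *fit* $v=T\theta$. We can therefore write the objective as $\psi(v)-\langle Z,v\rangle$, where $\psi=+\infty$ outside $T\mathcal C$. The function $\psi$ is closed, 1-strongly convex and finite at $0$.

Let $f(v)=\min\{\|\theta\|_1:T\theta=v\}$, which is a norm on the range of $T$. The two fits are the following functions, evaluated at $z=Z$:

$$v^C_r(z)=\arg\max_{f(v)\le r}\{\langle z,v\rangle-\psi(v)\},\qquad v^P_\tau(z)=\arg\max_v\{\langle z,v\rangle-\psi(v)-\tau f(v)\}.$$

We use the following standard facts.

- Each fit is unique and 1-Lipschitz in $z$. The optimal values therefore grow at most quadratically, and all expectations below are finite.
- A feasible point at distance $e$ from the optimizer is suboptimal by at least $e^2/2$.
- For $r>0$, Slater's condition gives a Lagrange multiplier. The smallest one, $\hat\tau(z)$, is a Borel function of $z$.

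**Lemma A.1.** *Let $S$ be a Borel set with $\mathbb P(Z\in S)\ge\pi>0$.*

**(a)** $\mathbb E\,\mathrm{dist}(Z,\mathrm{conv}\,S)^2\le\kappa/\pi$.

**(b)** *Let $F:\mathbb R^d\to\mathbb R$ be convex with subgradients $g(z)$. Suppose $F\ge q$ and $\|g\|\le L$ on $S$. Then*

$$F_S(z)=\sup_{z'\in S}\{F(z')+\langle g(z'),z-z'\rangle\}$$

*satisfies $F_S\le F$ and $\mathbb EF_S(Z)\ge q-L\sqrt{\kappa/\pi}$.*

*Proof.* The distance $D$ in (a) is convex and 1-Lipschitz, and it vanishes with probability at least $\pi$. Cauchy–Schwarz gives $(\mathbb ED)^2\le(1-\pi)\mathbb ED^2$. Hence $\pi\mathbb ED^2\le\mathrm{Var}\,D\le\kappa$.

In (b), $F_S$ is a convex, $L$-Lipschitz minorant of $F$ that equals $F$ on $S$. Hence $\pi(q-\mathbb EF_S)_+^2\le\mathrm{Var}\,F_S\le L^2\kappa$. ∎

***Proof of Proposition 3.2.*** Let $F$ be convex and 1-Lipschitz. The first bound follows from $\mathrm{Var}\,F(Z)\le\mathbb E\{F(Z)-F(\mathbb EZ)\}^2$.

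For the second, write $Z=W\xi$, where $\xi_i=\sqrt{w_i}\eta_i$ and $W$ has columns $\sqrt{w_i}\,T^+\phi_i$. Since $WW^T\preceq I/\alpha$, the convex function $\xi\mapsto F(W\xi)$ has a measurable subgradient $g(\xi)$ with $\|g\|^2\le1/\alpha$. Replacing $\xi_i$ by an independent copy $\xi_i'$ lowers this function by at most $|g_i||\xi_i-\xi_i'|$.

The Efron–Stein inequality [6, Theorem 3.1] bounds the variance by the sum of the expected squared positive parts of these decreases. Therefore

$$\mathrm{Var}\,F(Z)\le\mathbb E\sum_ig_i^2w_i(\varepsilon_i^2+\mathbb E\varepsilon_i^2)\le\frac2\alpha\mathbb E\max_iw_i\varepsilon_i^2.\qquad∎$$

## B Proofs of Theorems 3.3 and 3.4

In each part of Theorem 3.3, let $v(z)$ denote the fit whose tuning parameter is given. Put

$$\bar v=\mathbb Ev(Z),\qquad g(z)=v(z)-\bar v,\qquad J(v,z)=\langle z,v-\bar v\rangle-\psi(v).$$

Then $\mathbb E\|g(Z)\|^2=V$.

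***Proof of Theorem 3.3(i).*** The function $F(z)=\max_v\{J(v,z)-\tau f(v)\}$ is convex with subgradient $g(z)$. Choose $q$ with $\mathbb P(F<q)\le1/6\le\mathbb P(F\le q)$. The set $\{F\le q\}$ is convex, and

$$F(z)\le q+\|g(z)\|\,\mathrm{dist}(z,\{F\le q\}).$$

Lemma A.1(a) and Cauchy–Schwarz give $\mathbb EF\le q+\sqrt{6\kappa V}$.

Next, define

$$S_\pm=\{z:\ \pm(f(v(z))-r)\ge0,\ \ F(z)\ge q,\ \ \|g(z)\|^2\le6V\}.$$

Each set has probability at least $1/2-1/6-1/6=1/6$. Lemma A.1(b) gives $\mathbb EF_{S_\pm}\ge q-6\sqrt{\kappa V}$, so

$$\mathbb E(F-F_{S_\pm})\le(6+\sqrt6)\sqrt{\kappa V}. \tag{4}$$

Fix $z$, and write $\hat v=v^C_r(z)$. Take any $z_\pm\in S_\pm$, and let $v_\pm=v(z_\pm)$. Choose $s\in[0,1]$ with $sf(v_+)+(1-s)f(v_-)=r$. The point $sv_++(1-s)v_-$ satisfies the constraint. By optimality of $\hat v$ and concavity of $J$ in $v$,

$$J(\hat v,z)-\tau f(\hat v)\ \ge\ J(sv_++(1-s)v_-,z)-\tau r\ \ge\ \min_\pm\{J(v_\pm,z)-\tau f(v_\pm)\}.$$

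The expression in braces equals $F(z_\pm)+\langle g(z_\pm),z-z_\pm\rangle$. Taking suprema over $z_+$ and $z_-$ bounds the left side below by $\min_\pm F_{S_\pm}(z)$. Strong concavity now gives

$$\tfrac12\|\hat v-v(z)\|^2\le F(z)-\min_\pm F_{S_\pm}(z)\le\sum_\pm\{F(z)-F_{S_\pm}(z)\}.$$

The claim follows from (4), since $4(6+\sqrt6)<34$. ∎

***Proof of Theorem 3.3(ii).*** Now let $F(z)=\max_{f(v)\le r}J(v,z)$, which is again convex with subgradient $g(z)$. For $t\ge0$, define

$$D(t,z)=\max_v\{J(v,z)-t(f(v)-r)\}.$$

This function is jointly convex in $(t,z)$, and $D(\hat\tau(z),z)=F(z)$.

Choose $q$ with $\mathbb P(F\le q)\ge3/4$ and $\mathbb P(F\ge q)\ge1/4$. The set $\{F\ge q,\ \|g\|^2\le8V\}$ has probability at least $1/8$. By Lemma A.1(b),

$$q-\mathbb EF\le8\sqrt{\kappa V}. \tag{5}$$

The sets $S_\pm=\{z:\pm(\hat\tau(z)-\tau)\ge0,\ F(z)\le q\}$ each have probability at least $1/4$. Hence $\Delta(z)=\max_\pm\mathrm{dist}(z,\mathrm{conv}\,S_\pm)$ satisfies $\mathbb E\Delta^2\le8\kappa$.

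Fix $z$ and $\delta>0$. Choose $z_\pm\in\mathrm{conv}\,S_\pm$ within $\Delta(z)+\delta$ of $z$. Averaging the multipliers with the same convex weights gives $t_-\le\tau\le t_+$ with $D(t_\pm,z_\pm)\le q$. One more convex combination gives a point $z'$ with $D(\tau,z')\le q$ and $\|z'-z\|\le\Delta(z)+\delta$.

Let $e=\|v^P_\tau(z)-v(z)\|$. The vector $v^P_\tau(z)-\bar v$ is a subgradient of $D(\tau,\cdot)$ at $z$, and its norm is at most $\|g(z)\|+e$. Letting $\delta\to0$, we obtain

$$F(z)+\tfrac12e^2\le D(\tau,z)\le q+(\|g(z)\|+e)\Delta(z).$$

The first inequality uses $f(v(z))\le r$ and strong concavity. Since $e\Delta\le e^2/4+\Delta^2$, inequality (5) gives

$$\tfrac14\mathbb Ee^2\le(8+\sqrt8)\sqrt{\kappa V}+8\kappa.\qquad∎$$

***Proof of Theorem 3.4.*** The variance $V$ of an estimator is at most its risk. Apply Theorem 3.3 and Minkowski's inequality along sequences of tuning parameters approaching the infima. Positive radii suffice for $R_C$, because the risk is continuous at $r=0$. We obtain

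$$\sqrt{R_C}\le\sqrt{R_P}+\sqrt{34}\,(\kappa R_P)^{1/4},\qquad \sqrt{R_P}\le\sqrt{R_C}+\left(44\sqrt{\kappa R_C}+32\kappa\right)^{1/2}.$$

Squaring the first inequality gives the upper bound in (1). Squaring the second gives

$$R_P-R_C\le13.3\,\kappa^{1/4}R_C^{3/4}+55.4\sqrt{\kappa R_C}+32\kappa.$$

The lower bound follows from $\sqrt{\kappa R_C}\le\frac23\kappa^{1/4}R_C^{3/4}+\frac13\kappa$. ∎

## C Reduction from polytopes to $L_1$-regression

A *polytope model* consists of a polytope $\Pi\subset\mathbb R^k\times\mathbb R$ of pairs (fit $v$, cost $c$) and an observation $y\in\mathbb R^k$. Each coordinate of $y$ is either an independent fair sign or identically zero. The target is $0$, so the loss of a fit is $\|v\|^2$.

The penalized fit minimizes $\frac12\|y-v\|^2+\tau c$ over $\Pi$. The constrained fit minimizes $\frac12\|y-v\|^2$ over the points of $\Pi$ with $c\le\rho$, where the *budget* $\rho$ is at least the minimal cost $c_{\min}$. Denote the optimally tuned risks by $\tilde R_P$ and $\tilde R_C$.

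Both fits are continuous in their tuning parameters. The constrained fit is constant for large $\rho$, so it is uniformly continuous.

**Lemma C.1** (Imitating a polytope). *Suppose*

$$\Pi=\{(U\beta,\mathbf c^T\beta):\beta\in Q\},\qquad Q=\{\beta\in\mathbb R_+^{\ell}:A\beta=b\},$$

*where one of the equations is $\mathbf 1^T\beta=s$. Suppose the fits affinely span $\mathbb R^k$, and let $B=\max_\Pi\|v\|^2$. Then there is a sequence of trials (3), with $e_i=0$, $\mu\in\{0,1/2\}$, $\lambda_2=0$ and $O(k+\ell+B)$ subjects and covariates, along which $R_P\to\tilde R_P$ and $R_C\to\tilde R_C$.*

*Proof.* We may assume that $A$ has at most $\ell+1$ rows. For large $m$, consider parameters $(\beta,\gamma,\gamma_0)$ with $\gamma\in\mathbb R^{\lceil4B\rceil}$ and $\gamma_0\in\mathbb R$. Take

$$\begin{aligned}\text{fitted values: }&(U\beta,\ m^4A\beta,\ \gamma,\ \gamma_0),\\ \text{responses: }&(y,\ m^4b,\ y',\ \sqrt B),\\ \text{norm: }&\textstyle\sum_j(m^2+\mathbf c_j)|\beta_j|+m\|\gamma\|_1+|\gamma_0|/m,\end{aligned}$$

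where $y'$ consists of further independent fair signs. Rescaling the columns turns this norm into the ordinary $L_1$-norm.

By the spanning assumption, some $\beta_\star\in\mathbb R^\ell$ satisfies $A\beta_\star=b$ and $U\beta_\star=0$. The regression therefore has the form (3), with true parameter $(\beta_\star,0,\sqrt B)$. We set $\mu=1/2$ on rows with a random response and $\mu=0$ on the others. These two groups of rows are disjoint for large $m$.

All error terms below are uniform in the outcomes and the tuning parameters. Their constants may depend on the representation of $\Pi$.

**Step 1: extreme penalties.** At penalty $\tau$, we have $\gamma=(1-m\tau)_+y'$ and $\gamma_0=(\sqrt B-\tau/m)_+$. The loss is therefore at least $B$ unless $\tau\in I_m=[1/(2m),\,m\sqrt B]$.

**Step 2: penalties in $I_m$.** For a minimizer $\beta$, put $e=m^4\|A\beta-b\|$ and $\nu=\sum_j(-\beta_j)_+$. Hoffman's theorem [10] bounds the distance to a nonempty polyhedron by a constant times the constraint violation. Hence some $\hat\beta\in Q$ satisfies $\|\beta-\hat\beta\|=O(\nu+em^{-4})$. It follows that

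$$\sum_j(m^2+\mathbf c_j)|\beta_j|=m^2s+\mathbf c^T\hat\beta+2m^2\nu+O(\nu+em^{-2}).$$

By convexity and compactness of $Q$, also $\|y-U\beta\|^2\ge\|y-U\hat\beta\|^2-O(\nu+em^{-4})$.

Let $\Gamma\ge0$ be the suboptimality of $\hat\beta$ in the penalized polytope problem. Comparing $\beta$ with an optimizer of that problem gives

$$\Gamma+\tfrac12e^2+2\tau m^2\nu\le C(1+\tau)(\nu+em^{-2}).$$

For $\tau\in I_m$ and large $m$, we have $C(1+\tau)\le\tau m^2$ and $C(1+\tau)em^{-2}\le e^2/4+O(m^{-2})$. Thus $\Gamma+e^2/4+\tau m^2\nu=O(m^{-2})$. Consequently $e=o(1)$, $U\beta=U\hat\beta+o(1)$, and the norm of the full solution is

$$m^2s+\mathbf c^T\hat\beta+m\|\gamma\|_1+O(1/m). \tag{6}$$

**Step 3: penalized risk.** On $I_m$, strong convexity shows that $U\beta$ is within $o(1)$ of the penalized polytope fit. With Step 1, this gives $\liminf R_P\ge\tilde R_P$. For fixed $\tau>0$, the losses in all other coordinates tend to zero. Hence $\limsup R_P\le\tilde R_P$.

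**Step 4: constrained risk.** Write the radius as $m^2s+\rho$. The constrained solution is a penalized solution at some multiplier $\tau$. If $\tau\notin I_m$, its loss is at least $B$.

If $\tau\in I_m$, the constraint is tight. By (6), the number $\rho'=\mathbf c^T\hat\beta+m\|\gamma\|_1$ equals $\rho+O(1/m)$. The point $\hat\beta$ is feasible and $O(1/m)$-optimal for the polytope problem with budget $\rho'$. Indeed, if $\gamma=0$, it is $\Gamma$-optimal for that budget. If $\gamma\ne0$, then $\tau<1/m$, so it is $O(1/m)$-optimal over all of $Q$.

It follows that $U\beta$ is within $o(1)$ of the polytope fit with budget $\max(\rho,c_{\min})$. Therefore $\liminf R_C\ge\tilde R_C$.

Finally, fix $\rho>c_{\min}$. For large $m$, the norm (6) exceeds the radius at $\tau=1/(2m)$. At $\tau=\sqrt m$, it equals $m^2s+c_{\min}+o(1)$ and is below the radius. The norm is nonincreasing in $\tau$, so the multiplier lies between these values. Then $m\|\gamma\|_1=O(1)$ and $\gamma_0\to\sqrt B$. The loss converges to the polytope loss, and $\limsup R_C\le\tilde R_C$. ∎

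By Proposition 3.2, these trials have $\kappa\le2$.

## D Proofs of Theorem 3.5 and the corollaries

Our polytopes are convex hulls of points $(v_j(\sigma),c_j(\sigma))$, with $j\in\{-1,0,1\}$ and $\sigma\in\{\pm1\}^N$. For each $j$, the point is an affine function of $\sigma$. Such a polytope has the form in Lemma C.1 with $6N+3$ variables, following [3]. Use nonnegative variables $\beta_j,\beta_{ji}^\pm$ with $\sum_j\beta_j=1$ and $\beta_{ji}^++\beta_{ji}^-=\beta_j$. Their sum is $N+1$.

The first $N$ coordinates of $v_j(\sigma)$ will be $t_j\sigma$, where $0<t_j<1$. The observation is $y=(\epsilon,0)$, with $\epsilon$ uniform on $\{\pm1\}^N$.

**An Optimality Check.** Let $(v,c)$ minimize the penalized objective among mixtures of the three points with $\sigma=\epsilon$. Write its first $N$ coordinates as $\bar t\epsilon$. It is optimal over the whole polytope if

$$\langle v-y,v_j(\sigma)-v\rangle+\tau(c_j(\sigma)-c)\ge0\quad\text{for all }j,\sigma. \tag{7}$$

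This holds at $\sigma=\epsilon$, and the left side is affine in $\sigma$. Flipping one sign away from $\epsilon$ adds $2(1-\bar t)t_j$ through the first $N$ coordinates. So (7) holds if each flip changes the remaining terms by at most this amount.

For a mixture of these three points with weights $\beta_j$, write $\omega=\beta_1-\beta_{-1}$ and $\omega'=\beta_1+\beta_{-1}\in[|\omega|,1]$.

### D.1 The exponent 3/4

Let $N$ be large, $H=\sqrt N/256$, and $\zeta(\sigma)=N^{-1/2}\sum_i\sigma_i$. Put $t_j=\frac12+|j|\sqrt{H/N}$ and

$$v_j(\sigma)=\left(t_j\sigma,\ \ t_j\sqrt N,\ \ \sqrt N-\frac{j\,h(\sigma)}{\sqrt N}\right).$$

We use two choices of $h$ and the costs.

| Model | $h(\sigma)$ | $c_j(\sigma)$ |
|---|---|---|
| C | $H(10+\zeta(\sigma))$ | $Hj$ |
| P | $10H$ | $H(j+\zeta(\sigma))$ |

In both models, the fits affinely span $\mathbb R^{N+2}$, $|h|\le N$, and $B=O(N)$. Also $2(1-\bar t)t_j\ge1/4$.

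In Model C, the last coordinate of $v$ has absolute value at most $2\sqrt N$, and a flip changes $h$ by $1/128$. The remaining terms of (7) thus change by at most $1/64$. In Model P, they change by $\tau/128$. Hence (7) holds for all $\tau$ in Model C, and for $\tau\le32$ in Model P.

Write $h=h(\epsilon)$ and $\zeta=\zeta(\epsilon)$. Up to a constant, the penalized objective of a mixture is

$$H\omega'^2-h\omega+\frac{h^2}{2N}\omega^2+\tau H\omega.$$

It is minimized at $\omega'=|\omega|$, with

$$\omega=\mathrm{clip}_{[-1,1]}\left(\frac{h/H-\tau}{2+h^2/(NH)}\right). \tag{8}$$

The denominator is at most $3$ in Model P, and also in Model C when $|\zeta|\le2$. The resulting loss is

$$\|v\|^2=\tfrac32N+\tfrac18N^{3/4}|\omega|+O\big(\sqrt N(1+|\zeta|)\big). \tag{9}$$

Apply the central limit theorem to the intervals $[1,2]$ and $[-2,-1]$. For large $N$, it gives

$$\inf_{x\in\mathbb R}\mathbb P(|\zeta|\le2,\ |\zeta-x|\ge1)\ge0.13. \tag{10}$$

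**The Constraint Wins in Model C.** With budget $0$, the solution has $\omega=0$ whenever $h\ge0$, as the multiplier $h/H$ shows. If $h<0$, the unpenalized solution is feasible. Hence $\mathbb E|\omega|\le\mathbb P(\zeta<-10)\le0.01$.

At every fixed penalty, (8) and (10) give $\mathbb E|\omega|\ge0.13/3$. By (9), for large $N$,

$$\tilde R_C\le2N,\qquad \tilde R_P-\tilde R_C\ge c_1N^{3/4},$$

where $c_1>0$ is universal.

**The Penalty Wins in Model P.** Take the product of the polytope with a segment. That is, add a coordinate $v'\in[\sqrt N,2\sqrt N]$ with observation $0$ and additional cost $-\sqrt N\,v'/13$. The hypotheses of Lemma C.1 are preserved. The penalized problem separates, and $v'=\sqrt N\,\mathrm{clip}_{[1,2]}(\tau/13)$. At $\tau=10$ we have $\omega=0$, so $\tilde R_P\le5N/2$.

Now fix a budget $\rho>c_{\min}$, and let $\tau$ be its random multiplier. There are three cases.

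- If $\tau\ge26$, the new coordinate alone has loss $4N$.
- If $\tau=0$ or $13\le\tau<26$, then $|\omega|=1$ by (8).
- If $0<\tau<13$, the constraint is tight. Thus $\omega=x-\zeta$, where $x=(\rho+N/13)/H$ is deterministic.

In every case, the loss is at least

$$\tfrac52N+\tfrac18N^{3/4}\min(1,|x-\zeta|)-O\big(\sqrt N(1+|\zeta|)\big).$$

By (10) and continuity at $c_{\min}$, we get $\tilde R_C-\tilde R_P\ge c_1N^{3/4}$, after decreasing $c_1$ if necessary.

### D.2 The square-root term

Take $N=1$, $0<\delta\le1/10$ and $H=\delta/10$. With $\xi(\sigma)=(1+\sigma)/4\in\{0,1/2\}$, define

$$v_j(\sigma)=\big((\delta+3jH)\sigma,\ |j|\sqrt H\big),\qquad c_{\pm1}=\pm H,\qquad c_0(\sigma)=-H\xi(\sigma).$$

The fits affinely span $\mathbb R^2$. For $\tau\le10$, a flip changes the cost term by at most $\delta/2\le2(1-\bar t)t_j$, so (7) holds.

Write $\xi=\xi(\epsilon)$. A mixture has cost $H\{\omega-\xi(1-\omega')\}$ and residual sum of squares $(1-\delta-3H\omega)^2+H\omega'^2$. Thus $\omega'=|\omega|$ at the optimum. Dividing the penalized objective by $H$ and dropping constants leaves

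$$-3(1-\delta)\omega+\tfrac12(1+9H)\omega^2+\tau(\omega+\xi|\omega|).$$

Its minimizer on $[-1,1]$ is continuous in $\tau$. It equals $1$ at $\tau=0$, $0$ at $\tau=3(1-\delta)$, and $-1$ at $\tau=10$. The loss is $(\delta+3H\omega)^2+H\omega^2$, so $\tilde R_P\le\delta^2$.

Along this path, the cost covers its entire range $[-H,H]$. The solution with budget $\rho\in[-H,H]$ therefore satisfies $\omega+\xi|\omega|=\rho/H+\xi$. For at least one of the two outcomes, the right side has absolute value at least $1/4$, which forces $|\omega|\ge1/6$. Larger budgets give the same fit as $\rho=H$. Hence

$$\tilde R_C\ge H/72=\delta/720.$$

### D.3 The constant term

Fix $q\ge2$ and $\pi\in(0,1/2]$. Put $L=(n/\pi)^{1/q}$ and $b^2=\pi L^2=n^{2/q}\pi^{1-2/q}$. Use the identity design with $\theta_\star=(b,0,\dots,0)$. Let the errors be i.i.d., equal to $\pm L$ with probability $\pi/(2n)$ each and to $0$ otherwise. This is a trial (3) with $\mu=0$. It satisfies $\mathbb E|\varepsilon_i|^q=1$ and $\kappa\le R_0=b^2$.

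With radius $b$, the constrained estimator is exact if all errors vanish, and its loss never exceeds $4b^2$.

The penalized estimator is soft thresholding. If $\tau\ge b/2$, it has loss at least $b^2/4$ on the event $\varepsilon_1=0$. If $\tau<b/2$, every nonzero error contributes loss at least $(L-\tau)^2\ge L^2/4$. Therefore

$$R_C\le4\pi b^2,\qquad b^2/8\le R_P\le b^2. \tag{11}$$

### D.4 Conclusion of the proofs

***Proof of Theorem 3.5.*** For $t$ above a universal constant $t_1$, apply Lemma C.1 to the models of D.1 with $N=\lfloor t/3\rfloor$. This proves both parts.

For (i) with $t$ below a small universal constant $t_0$, apply Lemma C.1 to D.2 with $\delta=\sqrt t/2$. For $t_0<t\le t_1$, reuse the model for $t_0$ and decrease $c$.

For (ii) with $t\le t_1$, use (11) with $n=1$, $q=2$ and $4\pi=\min(t,1/16)$. Then $\kappa\le1$, $R_C\le t$ and $R_P-R_C\ge1/16$. ∎

***Proof of Corollary 4.1.*** The unregularized fit is $Z$, and $T\theta_\star=\mathbb EZ$. Hence $\kappa\le R_0$ by Proposition 3.2. Since also $R_P\le R_0$, inequality (1) gives $R_C\le(1+12+34)\sqrt{R_0R_P}$. The second claim is (11) with $q=2$. ∎

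***Proof of Corollary 4.2.*** Proposition 3.2 and Jensen's inequality give $\kappa\le2n^{2/q}/\alpha$. The first claim now follows from (1). For the second, apply (11) with $\pi=(t_n/n^{2/q})^{q/(q-2)}$. Then $b^2=t_n$ and $R_C/R_P\le32\pi\to0$. ∎
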